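\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Score matching without isoperimetry:\\ Gaussian noise with long jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching at a single noise level is blind: two distributions can have almost the same score and very different mode weights. The usual guarantees therefore contain an isoperimetric constant that can be exponentially large. I show that this constant disappears for the generalized score of a noise that combines a Gaussian part with long jumps. For any two positive $C^1$ densities with integrable gradients, in any dimension, the mean squared difference of the generalized scores bounds the total variation distance. The bound depends only on the noise and on how far probability mass has to be transported. Among finite activity noises with a radially non-increasing jump density, such control holds uniformly on tight families exactly when there is a Gaussian part and the jumps are unbounded. For bounded data and suitably rare and long Laplace jumps, I also obtain a time-homogeneous Euler sampler that uses one estimated vector field. From any starting point, and at all times after a polynomial burn-in, its distance to the Gaussian-smoothed data is bounded in terms of the jump rate, the smoothing variance and the mean squared error of the field, with constants independent of the dimension.
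\end{abstract}

\section{Introduction}

A score-based generative model learns a vector field by regression and uses it as the drift of a sampler \cite{Hyv,Vin,SE,Song}. With Gaussian noise the field is $\nabla\log p$. Near one mode of $p$ it carries almost no information about the weight of another, which is known as the blindness of score matching \cite{WK,Zhang}. A small loss implies a small statistical distance only up to a Poincar\'e or log-Sobolev constant \cite{KHR}, and Langevin dynamics with an accurate score estimate can fail even for a Gaussian target \cite{Cao}. Diffusion models avoid the problem by learning scores at many noise levels and using them in a prescribed order, from a prescribed initial law.

Baule \cite{Baule} extended the framework to Gaussian noise with superimposed Poisson jumps. The score is then replaced by a nonlocal \emph{generalized score}, which is still learned with a mean squared error (MSE) loss. The model implemented in \cite{Baule} has jumps only, and the combined effect of the two kinds of noise is raised there as a question for further study. More broadly, one would like to know what the generalized loss can certify that the Gaussian loss cannot.

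I show that the combination removes blindness, although neither Gaussian noise nor finite activity jumps do so alone. Let $D$ be the intensity of the Gaussian part. Let $F(p|q)$ be the MSE, under $p$, between the generalized scores of $p$ and $q$. Let $\kappa(r)$ be the rate at which two particles a distance $r$ apart can be made to jump to a common point. The results are the following:
\begin{itemize}
\item For $D>0$ and all positive $C^1$ densities with integrable gradients,
\[
\TV(p,q)^2\;\kappa\!\left(\frac{W_1(p,q)}{\TV(p,q)}\right)\le\frac{F(p|q)}{2D}.
\]
This form assumes that $\sqrt\kappa$ is convex. That is the case for Laplace and stable jumps, for which $\kappa$ does not depend on the dimension. Theorem~\ref{T1} gives a version for every symmetric L\'evy measure.
\item If the data have diameter $\ell$, the noised law at time $t$ satisfies a Poincar\'e inequality for the jump-diffusion with constant $t+2/\kappa(\ell)$. When $q$ is such a law, $\TV^2\le(t+2/\kappa(\ell))F/D$ (Theorem~\ref{T2}).
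\item For finite activity noise with a radially non-increasing jump density, $F\to0$ forces $\TV\to0$ along all tight sequences if and only if $D>0$ and the jumps are unbounded (Theorem~\ref{T3}).
\item For bounded data and long Laplace jumps of small rate $\lambda$, an Euler chain with a radial safeguard has error $O(\lambda+\varepsilon/\sqrt{\lambda D})$ relative to the smoothed data, where $\varepsilon^2$ is the MSE of its drift. This holds for its invariant law, and from any starting point at all times after a polynomial burn-in. The drift only has to be measurable (Theorem~\ref{T4}).
\end{itemize}

\subsection{Relation to earlier work}

{\bf Blindness and its remedies.} Koehler, Heckett and Risteski \cite{KHR} tied the efficiency of score matching to isoperimetry. Qin and Risteski \cite{QR} proposed to derive the loss from a rapidly mixing Markov process, and obtained polynomial bounds for Gaussian mixtures with shared covariance by adding a temperature variable. The present work follows the same principle but needs no structure in the target. Other remedies mix the data with a reference density \cite{Zhang} or integrate the loss over noise levels \cite{SDME,CCL}. The decrease of relative entropy under a noise kernel is the objective studied in \cite{Lyu,Sch}. Theorem~\ref{T1}(iv) shows that the generalized MSE dominates it. The displayed inequality resembles the HWI inequality \cite{OV}, which requires a curvature bound.

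{\bf Generative models with jumps.} The fractional score for stable noise appears in \cite{Yoon}, and the score for a general L\'evy measure in \cite{HLZ}. The latter work also bounds a relative entropy by a time-integrated L\'evy score loss, on the torus and for densities bounded above and below. Analyses of time-dependent samplers with non-Gaussian noise include \cite{Ren,HB,CHO}. To my knowledge, none of these shows that the generalized score at one time determines the distribution without isoperimetry.

{\bf Langevin dynamics with estimated scores or with jumps.} For ordinary Langevin dynamics, $L^2$ accuracy suffices over a finite time from a warm start under isoperimetry \cite{LLT}, or from a data-based start for suitable mixtures \cite{KV}. It does not suffice for the invariant law or for general starts \cite{LLT,Cao}. L\'evy-driven dynamics with an exact drift and a prescribed invariant law are studied in \cite{Sim,HMW,Oec}. I use three known tools: the Bregman form of the entropy dissipation of a L\'evy operator \cite{GI}, the coupling of jumps through the overlap of translated L\'evy measures \cite{LW}, and the Poincar\'e inequality for infinitely divisible laws \cite{Chen}.

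\section{Score matching at a single noise level}
\label{Sec:background}

Throughout, $B_r$ is the closed centred ball of radius $r$ in $\R^d$, $\TV(p,q)=\frac12\int|p-q|$, and $W_1$ is the Wasserstein distance for the Euclidean cost. A probability density is called \emph{regular} if it is positive and $C^1$, with integrable gradient. Any law convolved with a non-degenerate Gaussian has a regular density.

Ordinary score matching minimizes the Fisher divergence
\[
I(p|q)=\int p\,|\nabla\log p-\nabla\log q|^2 .
\]
It fails in two standard ways.

First, let $p=\frac14\mathcal N(-R\mathbf e_1,v\mathbf I)+\frac34\mathcal N(R\mathbf e_1,v\mathbf I)$, and let $q$ be its mirror image. Then $|\nabla\log(p/q)|\le C(R/v)e^{-2R|x_1|/v}$, so that
\begin{equation}
\label{modes}
I(p|q)\le C(R/v)^2e^{-R^2/2v},\qquad\text{while}\quad\TV(p,q)\to\tfrac12\quad\text{as }R^2/v\to\infty .
\end{equation}

Second, let $d\ge3$ and let $p$ be any regular density. Take a smooth bump $\chi$ supported in $B_1$ and equal to $1$ on $B_{1/2}$, and put
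\begin{equation}
\label{trap}
q_r(\x)\propto p(\x)\exp\big\{(d+1)\log(1/r)\,\chi(\x/r)\big\}.
\end{equation}
As $r\to0$, $I(p|q_r)=O(r^{d-2}\log^2r)\to0$ but $q_r(B_r)\to1$. The drift $\nabla\log q_r$ is exact outside a tiny ball, yet its Langevin dynamics has a completely wrong invariant law. Adding noise to the data beforehand does not help, since $p$ is arbitrary.

Now let $\Lv_t$ be a L\'evy process with $\E e^{i\mathbf k\cdot\Lv_t}=e^{-t\psi(\mathbf k)}$, where
\[
\psi(\mathbf k)=\frac D2|\mathbf k|^2+\psi_\nu(\mathbf k),\qquad
\psi_\nu(\mathbf k)=\int(1-\cos\mathbf k\cdot\z)\,\nu(\dd\z),
\]
and $\nu$ is a symmetric L\'evy measure. Finite activity means $\nu=\lambda\rho$, with rate $\lambda$ and jump law $\rho$. The forward process is $\Y(t)=\Y(0)+\Lv_t$ with $\Y(0)\sim p_{\rm data}$. This is the setting of \cite{Baule} with zero drift and unit noise amplitude. The generalized score of a regular density is \cite{Baule,HLZ}
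\begin{equation}
\label{score}
\Sc_p=\frac D2\nabla\log p+\frac{\Lam_p}{p},\qquad
\Lam_p(\x)=\frac12\int\nu(\dd\z)\,\z\int_0^1\big[p(\x+\gamma\z)-p(\x-\gamma\z)\big]\dd\gamma .
\end{equation}
The jump flux $\Lam_p$ is linear in $p$, and it includes the jump rate. Like the ordinary score, $\Sc_p$ does not depend on the normalization of $p$. For isotropic noise, $\Lam_p=\nabla\mathcal F^{-1}\{\hat p\,\psi_\nu/|\mathbf k|^2\}$ \cite{Baule}. Up to a constant independent of the model $q$, the MSE loss at one time equals
\[
F(p|q)=\int p\,|\Sc_p-\Sc_q|^2\in[0,\infty].
\]

\section{From the Fisher divergence to the jump-diffusion loss}

Let $\nu_{\x}$ denote $\nu$ translated by $\x$, and define the \emph{overlap rate}
\[
\kappa(r)=\inf_{|\x-\y|\le r}(\nu_{\x}\wedge\nu_{\y})(\R^d).
\]
If $\nu$ has a radially non-increasing density, splitting space along the bisector of $\x$ and $\y$ gives
\begin{equation}
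\label{kappa}
\kappa(r)=\nu\big(|z_1|>r/2\big).
\end{equation}
Only a one-dimensional marginal of $\nu$ enters. Two examples are used below.
\begin{itemize}
\item \emph{Laplace jumps.} Here $\rho$ is the law $\mathrm L_d(\sigma^2)$ used in \cite{Baule}, with characteristic function $(1+\sigma^2|\mathbf k|^2/2)^{-1}$. Then $\kappa(r)=\lambda e^{-r/(\sqrt2\sigma)}$.
\item \emph{Stable jumps.} Here $\psi_\nu=|\mathbf k|^\alpha$. Then $\kappa(r)=c_\alpha r^{-\alpha}$, with $c_\alpha$ independent of $d$.
\end{itemize}

\begin{theorem}[The loss controls the distribution]
\label{T1}
Let $D>0$, let $\nu$ be any symmetric L\'evy measure, and let $p\ne q$ be regular densities. Write $F=F(p|q)$ and $\tau=\TV(p,q)$.
\begin{enumerate}
\item[(i)] Every measure $\mathsf m$ on $\R^d\times\R^d$ with marginals $(p-q)_+$ and $(q-p)_+$ satisfies
\[
\int\sqrt{\kappa(|\x-\y|)}\;\mathsf m(\dd\x,\dd\y)\le\sqrt{\frac{F}{2D}} .
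\]
\item[(ii)] If $\sqrt\kappa$ is convex and $W_1=W_1(p,q)<\infty$, then $\tau^2\kappa(W_1/\tau)\le F/(2D)$.
\item[(iii)] If $\kappa(2r)>0$, then $\tau\le p(B_r^c)+q(B_r^c)+\sqrt{F/(2D\kappa(2r))}$.
\item[(iv)] If $\nu=\lambda\rho$ with $0<\lambda<\infty$, then $\KL(p|q)\le\KL(p*\rho\,|\,q*\rho)+F/(2\lambda D)$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{A:entropy} and~\ref{A:transport}. For Laplace and stable jumps, respectively, part (ii) gives
\[
\TV\le\frac{W_1}{2\sqrt2\,\sigma}+\sqrt{\frac F{2\lambda D}},
\qquad\qquad
\TV^{2+\alpha}\le\frac{W_1^\alpha\,F}{2c_\alpha D}.
\]
The constant in (ii) cannot be improved by more than a factor $\pi^2/2$ (Appendix~\ref{A:transport}).

The two parts of the noise have different roles. Two distant modes send jumps to common landing points. This compares the values of $p/q$ on the two modes, however little mass lies between them. The Gaussian part is what allows a mean squared drift error to bound that comparison.

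For noised bounded data, the transport and tail terms can be removed. Define
\begin{equation}
\label{form}
\mathcal E_q(g)=\int q\,\big(D|\nabla g|^2+\mathcal Gg\big),\qquad
\mathcal Gg(\x)=\int\big(g(\x+\z)-g(\x)\big)^2\nu(\dd\z).
\end{equation}

\begin{theorem}[Noised bounded data]
\label{T2}
Let $D,t>0$. Let $\mu$ be any probability measure whose support has diameter at most $\ell$, with $\kappa(\ell)>0$, and let $q$ be the density of $\mu*\mathrm{Law}(\Lv_t)$. Then, for all $g\in C^1\cap L^2(q)$ and all regular $p$,
\[
\Var_q(g)\le\Big(t+\frac2{\kappa(\ell)}\Big)\mathcal E_q(g),
\qquad
\TV(p,q)^2\le\Big(t+\frac2{\kappa(\ell)}\Big)\frac{F(p|q)}{D}.
\]
If $\nu$ has finite mass $\lambda$ and $p$ is the density of $\mu'*\mathrm{Law}(\Lv_t)$, then also
\[
\TV\big(\mu'*\mathcal N(0,Dt\mathbf I),\,\mu*\mathcal N(0,Dt\mathbf I)\big)\le e^{2\lambda t}\,\TV(p,q).
\]
\end{theorem}

See Appendix~\ref{A:poincare}. For Laplace jumps with $\lambda t=1$ and $\sigma\ge\ell$, the bound is $\TV^2\le6tF/D$ in every dimension and at every resolution $Dt$. Without jumps, Eq.~\eqref{modes} shows that the number $6$ must be replaced by a quantity exponential in $\ell^2/(Dt)$.

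Say that a noise \emph{identifies} if $F(p_n|q_n)\to0$ implies $\TV(p_n,q_n)\to0$ for all tight sequences $(p_n)$, $(q_n)$ of regular densities.

\begin{theorem}[Both parts are needed]
\label{T3}
Let $D\ge0$ and $\nu=\lambda\rho$, where $0\le\lambda<\infty$ and $\rho$ is a radially non-increasing probability density. The noise identifies if and only if $D>0$, $\lambda>0$ and $\rho$ has unbounded support.

For $D=0$ and Laplace jumps, even weak convergence fails. There are regular $p$ and $q_n$ such that $F(p|q_n)\to0$ while $q_n$ converges weakly to a density different from $p$.
\end{theorem}

See Appendix~\ref{A:necessity}. The counterexamples are regular densities, and are not required to be forward marginals.

\subsection{Laplace jumps combined with Gaussian noise}

For $D>0$ and Laplace jumps, the transition density has no simple closed form. Training does not need one. Fix $t=1$ and write
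\[
\Lv_1=\sqrt V\,\Z,\qquad V=D+\sigma^2G .
\]
Here $\Z\sim\mathcal N(0,\mathbf I)$, $N\sim\mathrm{Poisson}(\lambda)$, and $G$ is a sum of $N$ independent standard exponential variables. Let $\varphi_v$ be the density of $\mathcal N(0,v\mathbf I)$. The density of $\Y(1)$ is $p(\x)=\E\varphi_V(\x-\Y(0))$.

The Fourier formula gives $\Lam_p=\frac12\lambda\sigma^2\nabla(\rho*p)$. Since $\lambda P(N=n-1)=nP(N=n)$, we have $\lambda\,\rho*p(\x)=\E[N\varphi_V(\x-\Y(0))]$. Therefore
\begin{equation}
\label{tweedie}
\Sc_p(\x)=-\E\left[\frac{D+\sigma^2N}{2V}\,\Lv_1\;\middle|\;\Y(1)=\x\right].
\end{equation}
Thus $\Sc_p$ is learned by least squares regression on an explicit target. The target has second moment $\frac d4\E[(D+\sigma^2N)^2/V]$, which is polynomial in the parameters because $V\ge D$.

\subsection{A sampler that uses one vector field}

Let $\s$ be an estimate of the field \eqref{tweedie}. For a step size $h$, run
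\begin{equation}
\label{chain}
\X_{n+1}=\Pi_{\X_n}\big(\X_n+h\,\s(\X_n)\big)+\Delta\Lv_n ,
\end{equation}
where the $\Delta\Lv_n$ are independent copies of $\Lv_h$. The safeguard $\Pi_{\x}$ is the projection onto the centred ball of squared radius
\[
\max\big\{9\sigma^2,\;|\x|^2-h\sigma^2d/16\big\}.
\]
It prevents a poor estimate from carrying the chain to infinity. Under the assumptions below it never changes a step taken with the exact score.

\begin{theorem}[Accuracy from every start and at all late times]
\label{T4}
There is an absolute constant $C$ such that the following holds in every dimension. Let $p_{\rm data}$ be any probability measure on $B_R$, let $D>0$, and use Laplace jumps with
\[
0<\lambda\le\frac1{200},\qquad\sigma\ge R,\qquad
u:=\frac{\sigma^2}D\ge2\Big(d+\frac1\lambda\Big),\qquad
0<h\le\frac{\lambda^2}{u^5d^3}.
\]
Let $p$ be the density of $\Y(1)$, let $\s$ be any Borel vector field, and put $\varepsilon^2=\int p\,|\s-\Sc_p|^2$. Then for every starting point $\X_0=\x_0$ and every $n\ge1$,
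\[
\TV\big(\mathrm{Law}(\X_n),\,p_{\rm data}*\mathcal N(0,D\mathbf I)\big)
\le C\left[\lambda+\frac{\varepsilon}{\sqrt{\lambda D}}
+\frac1{nh}\Big(\frac1\lambda+\frac{|\x_0|^2}{\sigma^2d}\Big)\right].
\]
The chain has a unique invariant law, which satisfies the same bound without the last term.
\end{theorem}

See Appendix~\ref{A:sampler}. To reach accuracy $O(\eta)$, take $\lambda=\eta$, the smallest admissible $\sigma$ and the largest admissible $h$. It then suffices that $\varepsilon\le\eta^{3/2}\sqrt D$, whatever $d$ and $R$ are. The burn-in is polynomial in $d$, $1/\eta$, $R/\sqrt D$ and $|\x_0|/\sqrt D$. By Eq.~\eqref{trap}, no such statement about the invariant law holds for ordinary Langevin dynamics when $d\ge3$, even if that dynamics targets the same density $p$.

\section{Connection with other models}

{\bf Generator matching and L\'evy correctors.} The process $\dd\X=\Sc_q(\X)\dd t+\dd\Lv$ corresponds to the divergence-less generator of \cite{Baule}, which can be added to a flow in the sense of \cite{Hol}. Its Dirichlet form is $\frac12\mathcal E_q$. Theorem~\ref{T2} bounds the spectral gap of this form for all bounded data.

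L\'evy correctors for a Gaussian forward process were introduced in \cite{DLS}, where the relation between the jump law and mixing is listed as future work. For $q=\mu*\mathcal N(0,v\mathbf I)$ and a corrector with $D>0$, the proof of Theorem~\ref{T2} applies with the Gaussian Poincar\'e inequality in place of Eq.~\eqref{chen}. It gives the constant $v/D+2/\kappa(\ell)$.

{\bf The L\'evy--It\^o model.} The model of \cite{Yoon} uses stable noise with $D=0$. This noise has infinite activity, so Theorem~\ref{T3} does not apply, and its smoothing effect partly replaces the Gaussian part. For $1<\alpha<2$ and $d\ge2$, the density $k_t$ of $\Lv_t$ satisfies $|\nabla k_t|\le C_{d,\alpha}t^{-1/\alpha}k_t$ \cite{BJ}. Hence $I(p|q)\le4C_{d,\alpha}^2t^{-2/\alpha}$ for any two forward marginals at time $t$. Optimizing $\theta$ in Lemma~\ref{L1} below, and using Lemma~\ref{L2} as in Theorem~\ref{T1}(ii), gives
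\[
c_\alpha\,\TV^{2+\alpha}\le2C_{d,\alpha}\,t^{-1/\alpha}\,W_1^\alpha\sqrt F .
\]
This bound also needs no isoperimetry, but its constant depends on $d$.

\section{Conclusion}

With a Gaussian part and long jumps, the MSE loss for the generalized score at a single time certifies the whole distribution, including the weights of separated modes. For bounded data, the same loss certifies the long-time behaviour of a time-homogeneous sampler. Both properties are absent, in this quantitative form, from Gaussian score matching at one noise level.

These results say what a small loss implies. They do not say that a network of a given size can reach it. The generalized score is nonlocal, and the regression problem \eqref{tweedie} contains a range of noise amplitudes, so it asks more of the network than a Gaussian score at one level. The step count in Theorem~\ref{T4} is polynomial but is not competitive with annealed samplers. It would be useful to improve it, and to extend that theorem to unbounded data.

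\appendix

\section{An entropy inequality for the generalized score}
\label{A:entropy}

Let $\mathcal Ag(\x)=\frac12\int[g(\x+\z)+g(\x-\z)-2g(\x)]\,\nu(\dd\z)$ be the jump generator. The integral defining $\Lam_p$ converges absolutely in $L^1_{\rm loc}$, and
\begin{equation}
\label{fluxbound}
\int_{B_n}|\Lam_p|\le\frac12\|\nabla p\|_1\int_{|\z|\le1}|\z|^2\nu(\dd\z)
+\int_{|\z|>1}\min(|\z|,2n)\,\nu(\dd\z)=o(n).
\end{equation}
For small jumps this uses $\|p(\cdot+\gamma\z)-p(\cdot-\gamma\z)\|_1\le2\gamma|\z|\|\nabla p\|_1$. For large jumps it uses that a segment meets $B_n$ in length at most $2n$. If $\nu$ is finite and $g\in C_c^1$, a change of variables and integration in $\gamma$ give
\begin{equation}
\label{ibp}
\int\Lam_p\cdot\nabla g=-\int p\,\mathcal Ag
=-\iint p(\x)\big[g(\x+\z)-g(\x)\big]\nu(\dd\z)\,\dd\x .
\end{equation}

For regular $p,q$, put $f=p/q$, $I=I(p|q)$, $F=F(p|q)$ and
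\[
J=\iint q(\x)\,\beta\big(f(\x),f(\x+\z)\big)\,\nu(\dd\z)\,\dd\x,
\qquad\beta(s,s')=s\log\frac s{s'}-s+s' .
\]

\begin{lemma}
\label{L1}
Let $D\ge0$ and $\theta>0$. If $\theta\le D/2$ or $I<\infty$, then
\[
\Big(\frac D2-\theta\Big)I+J\le\frac F{4\theta},
\]
with the convention $0\cdot\infty=0$.
\end{lemma}

\begin{proof}
Take $\Phi\in C^2(0,\infty)$ with $\Phi(1)=\Phi'(1)=0$, such that $\Phi''$ has compact support and $0\le\Phi''(s)\le1/s$. Put
\[
a=\Phi'(f),\qquad b=f\Phi'(f)-\Phi(f).
\]
These are bounded $C^1$ functions with $\nabla b=f\nabla a$. By Eq.~\eqref{score},
\[
p\,(\Sc_p-\Sc_q)=\frac D2q\nabla f+\Lam_p-f\Lam_q .
\]
Take the scalar product with $\nabla a=\Phi''(f)\nabla f$. Young's inequality and $f\Phi''(f)\le1$ give
\begin{equation}
\label{pointwise}
\Big(\frac D2-\theta\Big)q\,\Phi''(f)|\nabla f|^2+\Lam_p\cdot\nabla a-\Lam_q\cdot\nabla b
\le\frac{p\,|\Sc_p-\Sc_q|^2}{4\theta}.
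\end{equation}

Let $\chi_n(\x)=\chi(\x/n)$, where $\chi$ is smooth, radially non-increasing, equal to $1$ on $B_1$ and zero outside $B_2$. Let
\[
\beta_\Phi(s,s')=\Phi(s)-\Phi(s')-\Phi'(s')(s-s')=\int_{s'}^s(s-w)\Phi''(w)\,\dd w\ge0 .
\]
Direct substitution shows that $pa-qb=q\Phi(f)$ and
\[
b(\y)-b(\x)-f(\x)\big(a(\y)-a(\x)\big)=\beta_\Phi\big(f(\x),f(\y)\big).
\]
Suppose first that $\nu$ is finite. Apply Eq.~\eqref{ibp} to $(p,\chi_na)$ and to $(q,\chi_nb)$, and subtract. This yields
\begin{align}
\int\chi_n\big(\Lam_p\cdot\nabla a-\Lam_q\cdot\nabla b\big)
={}&\iint q(\x)\,\chi_n(\x+\z)\,\beta_\Phi\big(f(\x),f(\x+\z)\big)\,\nu(\dd\z)\,\dd\x\nonumber\\
&-\int q\,\Phi(f)\,\mathcal A\chi_n-\int(a\Lam_p-b\Lam_q)\cdot\nabla\chi_n .
\label{cutoff}
\end{align}
For general $\nu$, apply this to the restriction of $\nu$ to $|\z|>\delta$ and let $\delta\to0$. The fluxes converge in $L^1_{\rm loc}$, $\mathcal A\chi_n$ converges uniformly, and the double integral converges monotonically. Also $q\Phi(f)$ is integrable, because $\Phi$ grows at most linearly. Hence Eq.~\eqref{cutoff} holds in general.

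As $n\to\infty$, $\|\mathcal A\chi_n\|_\infty\le C\int\min(1,|\z|^2/n^2)\,\nu(\dd\z)\to0$. The last term of Eq.~\eqref{cutoff} tends to zero by Eq.~\eqref{fluxbound}, since $|\nabla\chi_n|\le C/n$. Integrate Eq.~\eqref{pointwise} against $\chi_n$, let $n\to\infty$, and then let $\Phi''(s)\uparrow1/s$. Monotone convergence gives the claim, since $\beta_\Phi\uparrow\beta$ and $q|\nabla f|^2/f=p|\nabla\log f|^2$.
\end{proof}

From $\log x\ge1-1/x$, applied at $x=\sqrt{s/s'}$, we get $\beta(s,s')\ge(\sqrt s-\sqrt{s'})^2$. In the notation of Eq.~\eqref{form},
\begin{equation}
\label{hell}
J\ge\int q\;\mathcal G\sqrt f .
\end{equation}

\section{Proof of Theorem~\ref{T1}}
\label{A:transport}

\begin{lemma}
\label{L2}
Every measure $\mathsf m$ with marginals $(p-q)_+$ and $(q-p)_+$ satisfies
\[
\Big(\int\sqrt{\kappa(|\x-\y|)}\,\dd\mathsf m\Big)^2\le J .
\]
\end{lemma}

\begin{proof}
Put $g=\sqrt f$. For $\mathsf m$-almost every pair we have $f(\x)>1>f(\y)$. The marginals of $\mathsf m$ are $q(f-1)_+$ and $q(1-f)_+$, so Eq.~\eqref{hell} gives
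\[
J\ge\int\left[\frac{\mathcal Gg(\x)}{f(\x)-1}+\frac{\mathcal Gg(\y)}{1-f(\y)}\right]\dd\mathsf m .
\]
For any landing point $\mathbf w$, the Cauchy--Schwarz inequality gives
\[
\frac{(g(\x)-g(\mathbf w))^2}{f(\x)-1}+\frac{(g(\mathbf w)-g(\y))^2}{1-f(\y)}
\ge\frac{(g(\x)-g(\y))^2}{f(\x)-f(\y)}
=\frac{g(\x)-g(\y)}{g(\x)+g(\y)}=:\vartheta(\x,\y).
\]
Integrating $\mathbf w$ against $\nu_{\x}\wedge\nu_{\y}$ shows that $J\ge\int\kappa\,\vartheta\,\dd\mathsf m$.

Put $s=\log g(\x)>0$ and $s'=-\log g(\y)>0$. Since $\coth$ is convex on $(0,\infty)$,
\[
\frac1\vartheta=\coth\frac{s+s'}2\le\frac{\coth s+\coth s'}2
=\frac12\left[\frac{f(\x)+1}{f(\x)-1}+\frac{1+f(\y)}{1-f(\y)}\right].
\]
Therefore $\int\vartheta^{-1}\dd\mathsf m\le\frac12\int(p+q)=1$. A second application of Cauchy--Schwarz gives
\[
\Big(\int\sqrt\kappa\,\dd\mathsf m\Big)^2\le\int\kappa\,\vartheta\,\dd\mathsf m\int\vartheta^{-1}\dd\mathsf m\le J .\qedhere
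\]
\end{proof}

{\bf Parts (i)--(iii).} Lemma~\ref{L1} with $\theta=D/2$ gives $J\le F/(2D)$, so (i) follows from Lemma~\ref{L2}.

Every admissible $\mathsf m$ has mass $\tau$. By Kantorovich--Rubinstein duality, $W_1$ depends only on $p-q$, so some admissible $\mathsf m$ has $\int|\x-\y|\,\dd\mathsf m=W_1$. Jensen's inequality then gives (ii).

Every admissible $\mathsf m$ puts mass at least $\tau-p(B_r^c)-q(B_r^c)$ on $B_r\times B_r$. This gives (iii).

{\bf Part (iv).} Let $\X\sim q$, and let $\X'$ be $\X$ plus an independent jump with law $\rho$. Then $\bar f:=\E[f(\X)\mid\X']$ equals $(p*\rho)/(q*\rho)$ evaluated at $\X'$. With $\Phi(s)=s\log s-s+1\ge0$, convexity gives
\begin{align*}
\E[\Phi(f(\X))\mid\X']
&=\E[\beta(f(\X),f(\X'))\mid\X']+\Phi(f(\X'))+\Phi'(f(\X'))\big(\bar f-f(\X')\big)\\
&\le\E[\beta(f(\X),f(\X'))\mid\X']+\Phi(\bar f).
\end{align*}
Taking expectations yields $\KL(p|q)\le J/\lambda+\KL(p*\rho\,|\,q*\rho)$, which proves (iv). \qed

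{\bf Sharpness.} Use Laplace jumps and let $k^2=2\lambda/D$. Take
\[
p\propto e^{-\sqrt{1+|\x|^2/L^2}},\qquad q=(1+\epsilon\sin kx_1)\,p .
\]
The function $\log p$ is $1/L$-Lipschitz, and $\rho$ has an exponential moment. Hence, as $L\to\infty$, uniformly in $\x$,
\[
\Sc_p\to0,\qquad
\Sc_q-\frac{\psi(k\mathbf e_1)}k\,\frac{\epsilon\cos kx_1}{1+\epsilon\sin kx_1}\,\mathbf e_1\to0 .
\]
Since $\psi(k\mathbf e_1)\le2\lambda$, in the limit $F/(2D)\le\frac12\lambda\epsilon^2(1+O(\epsilon))$ and $\tau=\epsilon/\pi$. Integrating by parts against a Lipschitz test function gives $W_1\le C_d\,\epsilon/k$, uniformly in $L$. Thus $\kappa(W_1/\tau)\to\lambda$ as $D\to0$. Letting $\epsilon\to0$, the ratio of the two sides of (ii) is asymptotically at most $\pi^2/2$.

\section{Proof of Theorem~\ref{T2}}
\label{A:poincare}

By smooth $1$-Lipschitz truncation, it is enough to treat bounded $g\in C^1$. The Poincar\'e inequality for infinitely divisible laws \cite{Chen} states that
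\begin{equation}
\label{chen}
\Var\,g(\y+\Lv_t)\le t\,\E\big[(D|\nabla g|^2+\mathcal Gg)(\y+\Lv_t)\big].
\end{equation}
With $\bar g(\y)=\E g(\y+\Lv_t)$, the law of total variance gives
\[
\Var_qg\le t\,\mathcal E_q(g)+\Var_\mu\bar g .
\]
For $\x,\y$ in the support of $\mu$, integrate the inequality
\[
(\bar g(\x)-\bar g(\mathbf w))^2+(\bar g(\y)-\bar g(\mathbf w))^2\ge\tfrac12(\bar g(\x)-\bar g(\y))^2
\]
against $\nu_{\x}\wedge\nu_{\y}$. The result is
\[
\mathcal G\bar g(\x)+\mathcal G\bar g(\y)\ge\tfrac12\kappa(\ell)\,(\bar g(\x)-\bar g(\y))^2 .
\]
Averaging over $\mu\otimes\mu$ gives $\kappa(\ell)\Var_\mu\bar g\le2\int\mathcal G\bar g\,\dd\mu$. By Jensen's inequality, $\int\mathcal G\bar g\,\dd\mu\le\int q\,\mathcal Gg$. This proves the Poincar\'e inequality.

Now take $g=\sqrt{p/q}$. Eq.~\eqref{hell} and Lemma~\ref{L1} with $\theta=D/4$ give
\[
\mathcal E_q(g)\le\frac D4I+J\le\frac FD .
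\]
On the other hand, $\Var_qg=1-(\int\sqrt{pq})^2\ge\TV(p,q)^2$ by Cauchy--Schwarz. This proves the second inequality.

Finally, for finite $\nu$ the jump part of $\Lv_t$ has law $\exp_*\{\lambda t(\rho-\delta_0)\}$, a convolution exponential. Its convolution inverse $\exp_*\{-\lambda t(\rho-\delta_0)\}$ is a signed measure of norm at most $e^{2\lambda t}$. Convolving $p-q$ with this inverse proves the last claim. \qed

\section{Proof of Theorem~\ref{T3}}
\label{A:necessity}

{\bf Sufficiency.} If $\lambda>0$ and $\rho$ has unbounded support, Eq.~\eqref{kappa} gives $\kappa(r)>0$ for all $r$. Apply Theorem~\ref{T1}(iii), and let $n\to\infty$ and then $r\to\infty$.

{\bf Bounded jumps or no jumps.} Suppose that $\nu$ is supported in $B_a$, allowing $\nu=0$. Choose:
\begin{itemize}
\item an even smooth density $\phi$ with compact support in $\{|x_1|>2+2a\}$;
\item the density $b\propto e^{-\sqrt{1+|\x|^2}}$;
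\item a smooth odd function $\zeta$ with $|\zeta|\le\frac12$ and $\zeta=\frac12$ on $[1,\infty)$.
\end{itemize}
Put $p_\eta=(1-\eta)\phi+\eta b$ and $q_\eta=(1+\zeta(x_1))p_\eta$. These are tight families of regular densities, and $\TV(p_\eta,q_\eta)\ge(1-\eta)/4$.

The score at $\x$ depends only on the density within distance $a$ of $\x$, and it is unchanged by a constant factor. The two scores therefore agree for $|x_1|>1+a$. On the remaining strip they equal $\Sc_b$ and $\Sc_{(1+\zeta)b}$. These fields are bounded, because both densities have Lipschitz logarithms. The strip has $p_\eta$-mass at most $\eta$, so $F(p_\eta|q_\eta)=O(\eta)$.

{\bf No Gaussian part.} Let $D=0$. For $v\in C_c^\infty$, the Fourier formula for the flux gives
\begin{equation}
\label{lap}
\Lam_{\Delta v}=\lambda(\rho*\nabla v-\nabla v).
\end{equation}
If $\rho$ has heavy tails, restrict $\nu$ to a ball first and then pass to the pointwise limit.

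For $r\le1$, let $p=\frac12\varphi_{r^2}+\frac12\rho*\varphi_1$. There is $c=c(d)>0$ with $p\ge4cr^{-d}$ on $B_r$. Every line integral of $p$ is at most $r^{1-d}$, so $|\Lam_p|\le\lambda r^{1-d}$ by Eq.~\eqref{score}. With a nonzero smooth bump $0\le\chi\le1$ supported in $B_1$, put
\[
v=c\,r^{-d}k^{-2}\chi(\x/r)\sin kx_1,\qquad q=p+\Delta v .
\]
For fixed $r$ and large $k$ we have $|\Delta v|\le p/2$, so $q$ is a regular density. As $k\to\infty$, $\TV(p,q)\to\frac c\pi\int\chi$, which does not depend on $r$.

Since $|\nabla v|\le C_rk^{-1}\min(\varphi_1,\varphi_{r^2})$, Eq.~\eqref{lap} gives $|\Lam_{\Delta v}|\le C_r'k^{-1}p$. From
\[
\Sc_q-\Sc_p=\frac{\Lam_{\Delta v}}q-\frac{\Lam_p\,\Delta v}{pq}
\]
we obtain
\[
F(p|q)\le8\int\frac{|\Lam_{\Delta v}|^2}p+2\int_{B_r}\frac{|\Lam_p|^2}p
\le\frac{8C_r'^2}{k^2}+C_d\lambda^2r^2 .
\]
Let $r\to0$, with $k\to\infty$ fast enough. The resulting sequences are tight, $F\to0$, and $\TV$ stays bounded below. This completes the proof of the equivalence.

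{\bf Failure of weak convergence.} Let $D=0$, use Laplace jumps, and write $s=\sigma^2/2$. Take $p=\rho*\varphi_1$ and $U=\rho*p$. Then $U$ is smooth, positive and vanishes at infinity, and
\[
p=U-s\Delta U,\qquad\Lam_p=\lambda s\nabla U .
\]
Choose a smooth concave $\Psi$ with $\Psi'>0$, equal to the identity near $0$, and not linear on the range of $U$. The function $\Psi(U)-U$ has compact support. Put
\[
\tilde q=(1-s\Delta)\Psi(U)=\Psi'(U)\,p+m,\qquad
m=\Psi(U)-U\Psi'(U)-s\Psi''(U)|\nabla U|^2 .
\]
By concavity $m\ge0$, and $m$ is smooth with compact support $K$. We have $\rho*\tilde q=\Psi(U)$. Hence $\Lam_{\tilde q}=\Psi'(U)\Lam_p$, and $\tilde q$ is not proportional to $p$.

The excess mass $m$ can be hidden in thin layers. Let $\zeta$ be smooth and $1$-periodic with $\zeta''\ge-1$, and with equality outside an interval of length $\eta$ in each period. Put
\[
v=k^{-2}m(\x)\,\zeta(kx_1),\qquad q=\frac{\tilde q+\Delta v}{\int\tilde q}.
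\]
Then
\[
\tilde q+\Delta v=\Psi'(U)\,p+m\,\big(1+\zeta''(kx_1)\big)+O(1/k),
\]
with an error supported in $K$. So $q$ is regular for large $k$. By Eq.~\eqref{lap}, $\Lam_{\Delta v}=O(1/k)\,p$. Uniformly in $\x$,
\[
\Sc_q=\frac{\Psi'(U)\,p}{\Psi'(U)\,p+m\,(1+\zeta''(kx_1))}\;\Sc_p+O(1/k).
\]
The fraction lies in $(0,1]$. It differs from $1$ only on layers that fill a proportion $\eta$ of $K$ as $k\to\infty$. Thus
\[
\limsup_{k\to\infty}F(p|q)\le\eta\int_Kp\,|\Sc_p|^2 .
\]
Also $v\to0$ uniformly, so $q\to\tilde q/\int\tilde q$ weakly. A diagonal sequence with $\eta\to0$ finishes the proof. \qed

\section{Proof of Theorem~\ref{T4}}
\label{A:sampler}

Write $\Sc=\Sc_p$ and $B=B_{6\sigma}$, and let $P$ be the transition kernel of the chain \eqref{chain}. Constants $C$ are absolute. The plan is to show that the chain stays mostly in $B$, contracts there whatever $\s$ is, and nearly preserves $p$.

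\subsection{The exact score points inward}

Let $\E_{\x}$ denote expectation given $\Y(1)=\x$, and put $\z=\x-\Y(0)$. Eq.~\eqref{tweedie} reads
\[
\Sc(\x)=-\E_{\x}[\omega\z],\qquad\omega=\frac{D+\sigma^2\E[N\mid V]}{2V}.
\]
The variable $V$ has an atom of mass $e^{-\lambda}$ at $D$. On $(D,\infty)$ it has the density
\[
w(v)=\sigma^{-2}e^{-\lambda-\gamma}\sum_{n\ge1}\frac{\lambda^n\gamma^{n-1}}{n!\,(n-1)!},
\qquad\gamma=\frac{v-D}{\sigma^2}.
\]
The series shows that $\E[N(N-1)\mid V=v]=\lambda\gamma$. Hence $0\le\E[N-1\mid V=v]\le\lambda\gamma/2$ for $v>D$. It follows that
\begin{equation}
\label{omega}
0<\omega\le u,\qquad
\omega\ge\frac{\sigma^2}{2V}\ \text{ if }V>D,\qquad
\sigma^2\frac{w'}w=-1+\frac{\E[N-1\mid V=v]}\gamma\le-\frac12 .
\end{equation}

\begin{lemma}
\label{L3}
If $|\z|\ge2\sigma$, then $|\z|^2\,\E[\omega\mid\Lv_1=\z]\ge\sigma^2d/8$.
\end{lemma}

\begin{proof}
Put $k(v)=v^{-d/2}e^{-|\z|^2/2v}$. The posterior weights of $V=D$ and $V>D$ are proportional to
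\[
m_0=e^{-\lambda}k(D),\qquad m_1=\int_D^\infty kw .
\]
On $[2D,3D]$ we have $w\ge\lambda\sigma^{-2}e^{-\lambda-1}$ and $k\ge(3D)^{-d/2}e^{-|\z|^2/4D}$. Using $ue^{-u/2}\le2/e$ and $u/2\ge d+\log(2/\lambda)$, we get
\[
\frac{m_0}{m_1}\le\frac{eu}\lambda\,3^{d/2}e^{-u}\le\frac2\lambda\,3^{d/2}e^{-u/2}\le1 .
\]

Let $\langle\cdot\rangle$ be the average with respect to $kw/m_1$, and put $M=\langle|\z|^2/v\rangle$. We have $\int_D^\infty(vkw)'\,\dd v=-\lambda m_0/u$. Expanding the derivative and using Eq.~\eqref{omega} gives
\[
-\frac\lambda u\le1-\frac d2+\frac M2-\frac{\langle v\rangle}{2\sigma^2}.
\]
By Jensen's inequality, $\langle v\rangle\ge|\z|^2/M\ge4\sigma^2/M$. Therefore $M\ge d-\frac52+\frac4M$. If $M<d/2$, this would give $\frac d2+\frac8d<\frac52$, which is impossible. So $M\ge d/2$, and
\[
|\z|^2\,\E[\omega\mid\Lv_1=\z]\ge\frac{m_1}{m_0+m_1}\cdot\frac{\sigma^2M}2\ge\frac{\sigma^2d}8 .\qedhere
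\]
\end{proof}

Note that $hu\le\frac12$. If $|\x|\le3\sigma$, then
\[
\x+h\Sc(\x)=\E_{\x}\big[(1-h\omega)\x+h\omega\Y(0)\big]\in B_{3\sigma}.
\]
If $|\x|>3\sigma$, then $|\z|\ge2\sigma\ge2|\Y(0)|$, so $\x\cdot\z\ge|\z|^2/2$. By Jensen's inequality and Lemma~\ref{L3}, applied conditionally on $\Y(0)$,
\[
|\x+h\Sc(\x)|^2\le|\x|^2-h(1-hu)\,\E_{\x}\big[\omega|\z|^2\big]\le|\x|^2-h\sigma^2d/16 .
\]
Thus $\Pi_{\x}$ fixes the exact step. Define
\[
T(\x)=\Pi_{\x}(\x+h\s(\x)),\qquad\tilde\s(\x)=\frac{T(\x)-\x}h .
\]
Projections onto balls are $1$-Lipschitz, so
\begin{equation}
\label{proj}
\int p\,|\tilde\s-\Sc|^2\le\varepsilon^2 .
\end{equation}

\subsection{Confinement and contraction}

The function $H(\x)=(|\x|-3\sigma)_+^2$ has a $2$-Lipschitz gradient. The increment $\Lv_h$ is centred, and
\[
\E|\Lv_h|^2=hd(D+\lambda\sigma^2)\le2h\lambda\sigma^2d .
\]
Hence $PH\le H\circ T+2h\lambda\sigma^2d$.

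By the definition of the safeguard, $H\circ T\le H$ everywhere. As a function of $|\x|^2$, $H$ has derivative at least $\frac14$ for $|\x|\ge4\sigma$. Since $hd\le16$, this gives $H\circ T\le H-h\sigma^2d/64$ outside $B$. Therefore
\begin{equation}
\label{drift}
PH\le H-\frac{h\sigma^2d}{64}\big(\mathbf 1_{B^c}-128\lambda\big),
\qquad
\sum_{j<n}P^j(\x_0,B^c)\le128\lambda n+\frac{64|\x_0|^2}{h\sigma^2d}.
\end{equation}

The increment $\Lv_h$ has a positive continuous density, and $T(B)\subset B$. So the chain is irreducible and $B$ is a small set. Foster's criterion \cite[Theorem 11.3.4]{MT} states that an irreducible chain is positive Harris recurrent if $PH\le H-c+c'\mathbf 1_B$ for some $c>0$, some small set $B$, and a finite $H\ge0$ that is bounded on $B$. It applies because $128\lambda<1$. Let $p_\infty$ be the unique invariant law. Divide the second inequality in Eq.~\eqref{drift} by $n$ and let $n\to\infty$. Averaging over $\x_0\sim p_\infty$ with the reverse Fatou lemma gives $p_\infty(B^c)\le128\lambda$.

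The event of exactly one jump shows that
\[
\mathrm{Law}(\Lv_h)\ge he^{-\lambda h}\,\nu*\mathcal N(0,Dh\mathbf I).
\]
For $\x,\y\in B$, the laws $P(\x,\cdot)$ and $P(\y,\cdot)$ therefore share mass at least
\[
he^{-\lambda h}\kappa(12\sigma)\ge b:=e^{-10}\lambda h .
\]
Given two laws $\mu,\mu'$, couple the positive and negative parts of $\mu-\mu'$. The coupling has mass $\TV(\mu,\mu')$, of which at most $\mu(B^c)+\mu'(B^c)$ lies outside $B\times B$. Hence
\begin{equation}
\label{contract}
\TV(\mu P,\mu'P)\le(1-b)\,\TV(\mu,\mu')+b\,\big(\mu(B^c)+\mu'(B^c)\big).
\end{equation}

\subsection{The chain nearly preserves $p$}

The field $\Sc$ is smooth, and $|\Sc(\x)|\le u(|\x|+\sigma)$. So the equation $\dd\bar\X=\Sc(\bar\X)\dd t+\dd\Lv$ and its martingale problem are well posed. By Eq.~\eqref{ibp}, its generator $\mathcal L=\Sc\cdot\nabla+\frac D2\Delta+\mathcal A$ satisfies $\int p\,\mathcal Lg=0$ for all $g\in C_c^\infty$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, this identity implies that the martingale problem has a stationary solution with marginal $p$. Thus $\bar\X$ is stationary when $\bar\X_0\sim p$.

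Differentiating the posterior expectation gives
\[
\nabla\Sc=-\E_{\x}[\omega]\,\mathbf I+\mathrm{Cov}_{\x}(\omega\z,\z/V).
\]
Its operator norm is at most $2K(\x)$, where $K(\x)=u(|\x|+\sigma)^2/D$. Use this bound when $|\y-\x|\le|\x|+\sigma$, and the linear growth of $\Sc$ otherwise. In both cases,
\[
|\Sc(\y)-\Sc(\x)|\le8K(\x)\,|\y-\x| .
\]

The $L^8(p)$ norm of $|\x|+\sigma$ is at most $C\sigma\sqrt d$. Hence $\|K\|_{L^4(p)}\le Cu^2d$ and $\|\Sc\|_{L^4(p)}\le Cu\sigma\sqrt d$. Write $\bar\X_t-\bar\X_0=\int_0^t\Sc(\bar\X_{t'})\,\dd t'+\Lv_t$. For the integral, use H\"older's inequality and stationarity. For $\Lv_t$, use its independence from $\bar\X_0$. For $t\le h$ we obtain
\begin{equation}
\label{disc}
\E|\Sc(\bar\X_t)-\Sc(\bar\X_0)|^2
\le Cu^4d^2\big(h^2u^2\sigma^2d+h\lambda\sigma^2d\big)
\le C\lambda hu^5d^3D\le C\lambda^3D .
\end{equation}

At multiples of $h$, the chain agrees with the process driven by $\Lv$ whose drift is frozen at the value of $\tilde\s$ at the last grid time $t_h=h\lfloor t/h\rfloor$. Condition on the jumps and apply Girsanov's theorem to the Brownian part, with the usual localization as in \cite{CCL}. With Eqs.~\eqref{proj} and~\eqref{disc}, this gives
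\[
\KL(p\,|\,pP^j)\le\frac1{2D}\int_0^{jh}\E|\Sc(\bar\X_t)-\tilde\s(\bar\X_{t_h})|^2\,\dd t
\le\frac{jh}D\big(\varepsilon^2+C\lambda^3D\big).
\]
Let $m=\lceil1/b\rceil$, so that $mh\le C/\lambda$. By Pinsker's inequality,
\[
\delta:=\max_{j\le m}\TV(pP^j,p)\le C\Big(\frac\varepsilon{\sqrt{\lambda D}}+\lambda\Big).
\]

\subsection{Completion of the proof}

A jump occurs before time $1$ with probability at most $\lambda$. Together with a Chernoff bound for $|\Z|^2$, this gives
\begin{equation}
\label{nojump}
p(B^c)\le\lambda+2^{d/2}e^{-25u/4}\le2\lambda,
\qquad
\TV\big(p,\,p_{\rm data}*\mathcal N(0,D\mathbf I)\big)\le\lambda .
\end{equation}
Iterate Eq.~\eqref{contract} $m$ times, starting from $p_\infty$ and $p$. Since $pP^j(B^c)\le2\lambda+\delta$ for $j\le m$,
\[
\TV(p_\infty,p)-\delta\le\TV(p_\infty,pP^m)\le e^{-1}\,\TV(p_\infty,p)+130\lambda+\delta .
\]
Hence $\TV(p_\infty,p)\le C(\lambda+\varepsilon/\sqrt{\lambda D})$. With Eq.~\eqref{nojump}, this proves the bound for the invariant law.

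Finally, $\tau_j=\TV(P^j(\x_0,\cdot),p_\infty)$ is non-increasing in $j$. By Eq.~\eqref{contract},
\[
\tau_j\le\frac{\tau_j-\tau_{j+1}}b+P^j(\x_0,B^c)+128\lambda .
\]
Sum over $j<n$ and use Eq.~\eqref{drift}:
\[
\tau_n\le\frac{e^{10}}{\lambda nh}+256\lambda+\frac{64|\x_0|^2}{nh\sigma^2d}.
\]
The triangle inequality completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Baule} A.~Baule. Generative modelling with jump-diffusions. arXiv:2503.06558, 2025.
\bibitem{BJ} K.~Bogdan and T.~Jakubowski. Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. \emph{Commun. Math. Phys.} 271, 2007.
\bibitem{Cao} D.~Y.~Cao, A.~Y.~Chen, K.~Sridharan and Y.~Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
\bibitem{Chen} L.~H.~Y.~Chen. Poincar\'e-type inequalities via stochastic integrals. \emph{Z. Wahrsch. Verw. Gebiete} 69, 1985.
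\bibitem{CCL} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R.~Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{CHO} H.~Cherkaoui, H.~Halconruy and A.~Ocello. Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175, 2026.
\bibitem{DLS} Denoising L\'evy scores for generative modeling. arXiv:2612.28815, 2026.
\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GI} I.~Gentil and C.~Imbert. The L\'evy--Fokker--Planck equation: $\Phi$-entropies and convergence to equilibrium. \emph{Asymptot. Anal.} 59, 2008.
\bibitem{HB} I.~Hammani and C.~Boyer. From global to tail convergence: dynamics of $\alpha$-stable score-based generative models. arXiv:2610.19773, 2026.
\bibitem{Hol} P.~Holderrieth et al. Generator matching: generative modeling with arbitrary Markov processes. \emph{ICLR}, 2025.
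\bibitem{HMW} L.-J.~Huang, M.~B.~Majka and J.~Wang. Approximation of heavy-tailed distributions via stable-driven SDEs. \emph{Bernoulli} 27, 2021.
\bibitem{HLZ} Y.~Huang, C.~Liu and X.~Zhou. L\'evy score function and score-based particle algorithm for nonlinear L\'evy--Fokker--Planck equations. arXiv:2412.19520, 2024.
\bibitem{Hyv} A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{JMLR} 6, 2005.
\bibitem{KHR} F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}, 2023.
\bibitem{KV} F.~Koehler and T.-D.~Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. \emph{ICLR}, 2024.
\bibitem{LLT} H.~Lee, J.~Lu and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
\bibitem{LW} D.~Luo and J.~Wang. Refined basic couplings and Wasserstein-type distances for SDEs with L\'evy noises. \emph{Stochastic Process. Appl.} 129, 2019.
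\bibitem{Lyu} S.~Lyu. Unifying non-maximum likelihood learning objectives with minimum KL contraction. \emph{NeurIPS}, 2011.
\bibitem{MT} S.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{Oec} D.~Oechsler. L\'evy Langevin Monte Carlo. \emph{Stat. Comput.} 34, 2024.
\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{QR} Y.~Qin and A.~Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. \emph{COLT}, 2024.
\bibitem{Ren} Y.~Ren, G.~M.~Rotskoff and L.~Ying. A unified approach to analysis and design of denoising Markov models. arXiv:2504.01938, 2025.
\bibitem{Sch} T.~Schr\"oder et al. Energy discrepancies: a score-independent loss for energy-based models. \emph{NeurIPS}, 2023.
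\bibitem{Sim} U.~\c{S}im\c{s}ekli. Fractional Langevin Monte Carlo. \emph{ICML}, 2017.
\bibitem{SDME} Y.~Song, C.~Durkan, I.~Murray and S.~Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem{SE} Y.~Song and S.~Ermon. Generative modeling by estimating gradients of the data distribution. \emph{NeurIPS}, 2019.
\bibitem{Song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{Vin} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.} 23, 2011.
\bibitem{WK} L.~K.~Wenliang and H.~Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
\bibitem{Yoon} E.~Yoon, K.~Park, S.~Kim and S.~Lim. Score-based generative models with L\'evy processes. \emph{NeurIPS}, 2023.
\bibitem{Zhang} M.~Zhang, O.~Key, P.~Hayes, D.~Barber, B.~Paige and F.-X.~Briol. Towards healing the blindness of score matching. arXiv:2209.07396, 2022.
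\end{thebibliography}

\end{document}
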